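# Limits of Compression and Deadline Design for Wireless Federated Learning with $\ell_1$-Bounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Federated edge learning* (FEEL) can be accelerated by sparsifying gradients according to their magnitudes and closing each round with a deadline. The training time is then governed by the $\ell_1$ norms of the gradients, and depends on the model size $S$ only through the $\log S$ bits of an index. However, it grows with the accuracy as if the gradients were noisy, even when they are exact. In this paper, we study how much of this cost is avoidable. For smooth non-convex losses with $\ell_1$-bounded gradients and $S=\Omega(\epsilon^{-2})$, we prove that finding an $\epsilon$-stationary point takes time $\Omega(\epsilon^{-4})$ when devices evaluate exact gradients at the broadcast models. The bound allows arbitrary encoders, memory and adaptive deadlines. Under deep compression, sparsification attains it up to a factor $\log S$. For one device, we remove this factor by an upload that contains no indices, which settles the optimal order unless $S$ is exponentially large. Finally, for high-dimensional ridge-regularized convex losses, we show that indices are unavoidable even with local training, and we find the exact leading constant for one locally training device.

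## 1 Introduction

In *federated edge learning* (FEEL), a server trains a model from updates computed on devices that keep their data. The updates are long and cross fading links, so uploading often dominates the training time. Zhang et al. [1] addressed this with *joint compression and deadline optimization* (JCDO). Each device sparsifies its gradient, the server discards late uploads, and both mechanisms are tuned to minimize an upper bound on the training time. Such a bound leaves open whether a different design could be much faster.

### 1.1 Gradient Sparsification in FEEL

JCDO uses the sparsifier of [2], which keeps each entry with probability proportional to its magnitude. With $k$ retained entries, its variance is at most $\|\mathbf g\|_1^2/k$. The dimension thus enters only through the cost of the indices. A related use of $\ell_1$ sampling gives sublinear communication for linear models [3].

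The price is that compression acts as sampling noise. For non-convex losses, such as those of the neural networks trained in [1], the standard guarantee needs order $\epsilon^{-4}$ rounds, against $\epsilon^{-2}$ for gradient descent. Error feedback [4] and compression of gradient differences [5] restore the rate $\epsilon^{-2}$, but their guarantees for sparse messages grow polynomially with the dimension. It is therefore natural to ask whether some method has both advantages.

### 1.2 Communication Lower Bounds in FEEL

The authors of [6] showed that gradient descent is optimal for non-convex losses, and [7] proved an $\epsilon^{-4}$ bound for noisy gradients. These techniques were extended to compressed communication in [8], [9]. Those results concern zero-respecting algorithms whose compressors are adversarially chosen or select coordinates at random. They do not cover an encoder designed to inspect the gradient, as in JCDO.

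Bounds for general quantizers are known for convex problems. They count possible minimizers [10] or use the noise of the oracle [11], [12]. Sparsity and communication bounds of order $1/\epsilon$ are also known for Frank–Wolfe problems [13], [14]. To our knowledge, no earlier result gives the dimension-free bit cost of non-convex training with exact $\ell_1$-bounded gradients, or the sharp constant in the strongly convex case.

### 1.3 Contribution and Organization

Our results involve one system parameter $\Lambda$, defined in (1), which is the counterpart of the mixed compression and outage term of [1].

- **Training time lower bound:** For $\ell$-smooth losses with initial gap $\Delta$, small $\epsilon$ and $S=\Omega(\epsilon^{-2})$, every protocol based on gradients at the broadcast models needs time $\Omega(\ell\Delta\Lambda/\epsilon^4)$. Under deep compression, sparsification with a fixed deadline is within $O(\log S)$ of this bound.
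- **Index-free uploading:** For one device and $\log S\le\ell\Delta/\epsilon^2$, we attain the lower bound up to an absolute constant. The encoder is not computationally efficient.
- **Sharp constant under strong convexity:** For ridge-regularized convex losses in high dimension, we prove a lower bound that includes the index cost and permits local training. Its constant is $\kappa/(2(1+\sqrt\kappa)^2)$, where $\kappa$ is the condition number. It is exact for one locally training device with a fixed bit budget.

*Organization:* Section 2 gives the models. Sections 3 and 4 treat non-convex and strongly convex losses, and Section 5 concludes. The longer proofs are in the appendices.

## 2 System Models

### 2.1 Learning Model

There are $M$ devices with positive weights $\pi_m$ summing to one. The global loss on $\mathbb R^S$ is
$$L(\mathbf w)=\sum_{m=1}^M\pi_mL_m(\mathbf w)+\frac\mu2\|\mathbf w\|^2,$$
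where $\|\cdot\|$ is the Euclidean norm. We use the first assumption below together with one of the other two.

**Assumption 1.** For all $m$ and $\mathbf w$, $\|\nabla L_m(\mathbf w)\|^2\le G$ and $\|\nabla L_m(\mathbf w)\|_1\le H_m$.

**Assumption 2.** $\mu=0$, $\nabla L$ is $\ell$-Lipschitz, and $L(\mathbf 0)-\inf L\le\Delta$.

**Assumption 3.** $0<\mu<\ell$, each $L_m$ is convex, and $\nabla L$ is $\ell$-Lipschitz.

In [1], the ratio $\|\mathbf g\|_1^2/(S\|\mathbf g\|^2)$ is bounded by $\alpha_m$, which corresponds to $H_m^2=\alpha_mSG$. We keep the ridge term separate because a strongly convex function cannot have bounded gradients on $\mathbb R^S$. Under Assumption 2, an output $\hat{\mathbf w}$ has *accuracy* $\epsilon$ if $\mathbb E\|\nabla L(\hat{\mathbf w})\|^2\le\epsilon^2$.

### 2.2 Communication Model

In round $t$, the server broadcasts a model and any side information at no cost. Using all it has seen, it sets a deadline $T_D^{(t)}\ge\tau$, where $\tau>0$ is the common computation time. Independent fades $h_m^{(t)}\sim\mathcal{CN}(0,1)$ are then drawn and revealed to everyone. Link $m$ has rate
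$$C_m^{(t)}=B\log_2\big(1+\mathsf{snr}_m|h_m^{(t)}|^2\big)$$
and delivers $\lfloor C_m^{(t)}(T_D^{(t)}-\tau)\rfloor$ bits. The *training time* is the expected sum of the deadlines. Define
$$\bar C_m=\mathbb E\,C_m^{(t)},\qquad \Lambda_m=\frac{\pi_m^2H_m^2}{\bar C_m},\qquad\Lambda=\sum_m\Lambda_m. \tag{1}$$

Each deadline is independent of the current fade. A protocol with training time $T$ therefore receives at most $\bar C_mT$ bits from device $m$ in expectation. Jensen's inequality gives $\bar C_m\le B\log_2(1+\mathsf{snr}_m)$, so
$$q_m:=\Pr(C_m^{(t)}\ge\bar C_m)\ge1/e. \tag{2}$$

### 2.3 Compression Model

In a *gradient protocol*, each device obtains the exact value and gradient of its loss at each broadcast model. Its bits are arbitrary functions of its history and of shared or private randomness. In a *local-training protocol*, each device knows its entire loss.

Our benchmark is a fixed-length version of JCDO. Fix $T_D\ge2\tau$, and put $b_0=\lceil\log_2(2S+1)\rceil$ and $k_m=\lfloor\bar C_m(T_D-\tau)/b_0\rfloor$. Device $m$ sends $k_m$ independent samples. Each equals $H_m\operatorname{sign}(g_i)\mathbf e_i$ with probability $|g_i|/H_m$, and equals zero with the remaining probability. The server uses their average, with weight $\pi_m/q_m$, if $C_m^{(t)}\ge\bar C_m$.

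**Lemma 1.** (Benchmark). *Let Assumptions 1 and 2 hold and $\epsilon^2\le\ell\Delta$. Suppose compression is deep, meaning $1\le k_m\le H_m^2/G$ for all $m$. Then the benchmark reaches accuracy $\epsilon$ in time*
$$O\!\left(\frac{\ell\Delta T_D}{\epsilon^2}+\frac{\ell\Delta\Lambda\log(2S)}{\epsilon^4}\right).$$

*Proof.* The aggregate is unbiased. By (2) and $k_m\ge\bar C_mT_D/(4b_0)$, its variance is at most
$$V=e\sum_m\pi_m^2(G+H_m^2/k_m)\le8eb_0\Lambda/T_D.$$
Stochastic gradient descent with variance $V$ needs $O(\ell\Delta/\epsilon^2+\ell\Delta V/\epsilon^4)$ rounds [15]. ∎

## 3 Training Time Analysis for Non-Convex Losses

In this section, we first construct a hard loss, then derive the lower bound, and finally attain it for one device.

### 3.1 The Design of the Hard Loss

As in [6], the loss reveals secret directions in sequence. The directions are hidden inside cones, an idea also used in [16]. The difficulty is that the gradient bound of the chain in [6] grows polynomially with its length.

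Our loss decreases as a *clock* advances. Bumps obstruct the clock, and each is cancelled by moving along a secret *key*. The bumps have all dyadic lengths, so a jump ahead meets an upward slope although only logarithmically many bumps are present at once. New keys appear only after a *toll* has been paid in bits.

Let $N=2^J\ge128$. The variables are a clock $u\in\mathbb R$, two toll blocks in $\mathbb R^k$, and $4(J+1)$ key blocks in $\mathbb R^D$. Fix a smooth nondecreasing $\Gamma$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$Q_s(a)=\int_0^a\min(x_+,s)\,dx,\qquad\rho(\mathbf z)=\sqrt{1+\|\mathbf z\|^2},\qquad\psi(p)=2+\arctan p .$$

#### 3.1.1 Tolls

Toll $i\in\mathbb Z$ uses the block $\mathbf x$ numbered $i\bmod2$ and has phases $\varphi_{i,1},\dots,\varphi_{i,k}$. Define
$$P_i=\frac1k\sum_{a=1}^k\cos(\sqrt kx_a-\varphi_{i,a}),\qquad E_i=\|\nabla P_i\|^2=\frac1k\sum_{a=1}^k\sin^2(\sqrt kx_a-\varphi_{i,a}),$$
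$$\chi_i=\Gamma(2-2|u-i|),\qquad\Theta=\sum_i\chi_i\,\Gamma(2-8E_i).$$
A point *pays* toll $i$ if $|u-i|<1$ and $E_i<1/4$. Thus $\Theta>0$ only if a toll is paid.

#### 3.1.2 Keys

A *link* is an integer $n=(2i+1)2^j$ with $i\ge0$ and *scale* $0\le j\le J$. It has length $\lambda_n=2^j$, stiffness $s_n=(j+1)^3$ and a unit key $\mathbf v_n$. It uses the key block $\mathbf z$ numbered $(j,\,i\bmod4)$.

The link is *alive* if $n<u<n+8\lambda_n$. Its bump is
$$\beta_n(u)=\lambda_n\sin^2\frac{\pi(u-n)}{8\lambda_n}$$
while it is alive, and zero otherwise. For a constant $K$, set
$$a_n=\frac{K\beta_n}{s_n},\qquad\omega_n=\Gamma\Big(\frac{a_n}{s_n}\Big),\qquad p_n=\langle\mathbf v_n,\mathbf z\rangle-\frac{\rho(\mathbf z)}2,$$
$$y_n=\frac{Q_{s_n}(p_n)}{s_n},\qquad\gamma_n=\omega_n\Gamma\Big(\frac{p_n}{s_n}\Big).$$
A point *opens* link $n$ if $n$ is alive and $p_n>0$. Let $\gamma_0=1$, and let $\gamma_n=0$ for all other integers that are not links. The *gate* of link $n$ is
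$$g_n=\Gamma\Big(\Theta\,(\gamma_{n-1}+\gamma_{n-2})+\sum_{n':\ n'-20\lambda_{n'}\le n<n'}\gamma_{n'}\Big).$$

#### 3.1.3 The Loss

With $c(u)=Q_1(u-N)+Q_1(N-u)$, define
$$F=\frac K{14}c(u)+\sum_i\chi_iP_i+\eta\sum_{\text{key blocks}}\rho(\mathbf z)+\sum_nQ_{s_n}(a_n-y_n)-40\eta\sum_n\omega_ng_n\psi(p_n). \tag{3}$$
The sums are locally finite. The absolute constants $\eta$ (small) and $K$ (large) are chosen in Appendix B.

**Lemma 2.** (Regularity). *For an absolute constant $C_1\ge1$ and all keys and phases, $\nabla F$ is $C_1$-Lipschitz and*
$$F(\mathbf 0)-\inf F\le C_1N,\qquad\|\nabla F\|\le C_1J^4,\qquad\|\nabla F\|_1\le C_1(\sqrt k+J^4\sqrt D).$$

*Proof.* See Appendix A. ∎

**Lemma 3.** (No early stationary point). *Every point with $\|\nabla F\|\le\eta/2$ opens a link $n\ge N/2$.*

*Proof.* See Appendix B. ∎

Now draw the phases uniformly from $[0,2\pi]$ and the keys uniformly from $\{\pm D^{-1/2}\}^D$, all independently.

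**Lemma 4.** (Bit cost). *Let $k\ge D\ge C_2\ln(RN)$, where $C_2$ is an absolute constant and $R\ge1$. Suppose one device holds $F$ and the other losses are independent of it. With probability at least $9/10$, a gradient protocol does not do all of the following:*

1. *stop within $R$ rounds;*
2. *receive at most $Nk/2000$ bits from that device;*
3. *output a point with $\|\nabla F\|\le\eta/2$.*

*Proof.* See Appendix C. ∎

### 3.2 Lower Bound on the Training Time

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix all parameters other than $\epsilon$ and $S$. Let $\epsilon$ be sufficiently small and $S\ge\Lambda\sum_m\bar C_m/\epsilon^2$. If a gradient protocol has accuracy $\epsilon$ on every instance satisfying Assumptions 1 and 2, then its training time on some such instance is at least*
$$c_0\,\frac{\ell\Delta\Lambda}{\epsilon^4}.$$

*Proof.* Suppose the training time is always at most $T=c_0\ell\Delta\Lambda/\epsilon^4$. Put
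$$\bar\epsilon=\frac{4\epsilon}\eta,\qquad\epsilon_m^2=\bar\epsilon^2\frac{\Lambda_m}\Lambda,\qquad k_m=\Big\lfloor\frac{\pi_m^2H_m^2}{4C_1^2\epsilon_m^2}\Big\rfloor=\Big\lfloor\frac{\bar C_m\Lambda}{4C_1^2\bar\epsilon^2}\Big\rfloor .$$
Let $N$ be the largest power of two not exceeding $\ell\Delta/(C_1\bar\epsilon)^2$. Set $R=\lceil10T/\tau\rceil$ and $D=\lceil C_2\ln(RN)\rceil$. Give the devices disjoint coordinate blocks $\mathbf w_m$ and independent copies $F_m$ of (3), with $k=k_m$:
$$\pi_mL_m(\mathbf w)=\frac{C_1\epsilon_m^2}{\ell}F_m\Big(\frac{\ell\,\mathbf w_m}{C_1\epsilon_m}\Big).$$
Then $\pi_m\nabla L_m=\epsilon_m\nabla F_m$, and Lemma 2 gives Assumption 2.

Both $J$ and $D$ are $O(\log(1/\epsilon))$. For small $\epsilon$, we thus have $k_m\ge J^8D$ and $C_1J^4\epsilon_m\le\pi_m\sqrt G$. Lemma 2 now gives Assumption 1. At most $3\sum_mk_m\le S$ coordinates are used.

For small $c_0$, we have $10\bar C_mT\le Nk_m/2000$. By Markov's inequality, the first two conditions of Lemma 4 hold for device $m$ with probability at least $0.8$. Hence $\|\nabla F_m\|>\eta/2$ at the output with probability at least $0.7$. It follows that
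$$\mathbb E\|\nabla L(\hat{\mathbf w})\|^2\ge0.7\,\frac{\eta^2}4\sum_m\epsilon_m^2>\epsilon^2,$$
a contradiction. ∎

**Remark 1.** (What cannot be improved). Under deep compression, the $\epsilon^{-4}$ term of Lemma 1 is optimal up to $O(\log S)$, including its dependence on each device's weight, gradient bound and channel. Top-$k$ selection, error feedback, variance reduction and adaptive deadlines cannot improve the exponent. No gradient noise is involved.

**Remark 2.** (Local training). The restriction to gradient protocols is necessary when $M=1$. A device that knows $L$ can minimize $L+(\epsilon^2/H_1)\|\cdot\|_1$. At the minimizer, $\|\nabla L\|_\infty\le\epsilon^2/H_1$, so $\|\nabla L\|\le\epsilon$. Every coordinate in its support has partial derivative of magnitude $\epsilon^2/H_1$, so there are at most $H_1^2/\epsilon^2$ of them. Up to logarithms, the exponent falls from four to two.

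### 3.3 Index-Free Uploading

Let $M=1$. Rescale the loss to $f(\mathbf w)=(\ell/\epsilon_0^2)L(\epsilon_0\mathbf w/\ell)$, where $\epsilon_0=\epsilon/8$. Then $f$ is $1$-smooth, has gap at most $\Delta_0=\ell\Delta/\epsilon_0^2$, and satisfies $\|\nabla f\|_1\le\sqrt k$ with $k=H_1^2/\epsilon_0^2$. Let $\mathbf b$ be the soft-thresholded gradient,
$$b_i(\mathbf w)=\operatorname{sign}(\partial_if)\big(|\partial_if|-k^{-1/2}\big)_+ .$$
Set
$$n=\lceil\max\{\Delta_0,2\ln(2S)\}\rceil,\qquad\nu=\mathcal N\Big(\mathbf 0,\frac nk\mathbf I\Big),\qquad\gamma=e^{-1/(10n)},\qquad\sigma^2=\frac nk(1-\gamma^2).$$
The protocol has three steps.

1. **Initialization:** The server draws $\mathbf w_0\sim\nu$.
2. **Uploading:** For $t<n$, the device lets the server obtain an exact sample
$$\mathbf w_{t+1}\sim\mathcal N\big(\gamma(\mathbf w_t-\tfrac12\mathbf b(\mathbf w_t)),\sigma^2\mathbf I\big).$$
It does so by naming one member of a fresh shared sequence drawn from $\mathcal N(\gamma\mathbf w_t,\sigma^2\mathbf I)$, using the channel simulation of [17].
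3. **Output:** The server returns a uniformly chosen iterate among $\mathbf w_0,\dots,\mathbf w_{n-1}$.

**Theorem 2.** *Let $M=1$, $\epsilon\le H_1$, and let Assumptions 1 and 2 hold. This gradient protocol has accuracy $\epsilon$ and training time*
$$O\!\left(\Big(\frac{\ell\Delta}{\epsilon^2}+\log(2S)\Big)\Big(\tau+\frac\Lambda{\epsilon^2}\Big)\right).$$
*Consequently, for sufficiently small $\epsilon$ and $H_1^2/\epsilon^2\le S\le e^{\ell\Delta/\epsilon^2}$, the optimal training time of gradient protocols is $\ell\Delta\Lambda/\epsilon^4$ up to absolute constants.*

*Proof.* See Appendix D. ∎

**Remark 3.** (Why dense noise is harmless). The server never learns which coordinates were meant to move, and it adds noise to all of them. Smoothness alone would charge order $S\sigma^2$ per step. We instead bound the damage by the entropy that the noise creates. This is small because a thresholded step contracts volume in at most $k$ directions. Channel simulation was used for model compression in [18], and separating the drift and noise steps is familiar from Langevin sampling [19].

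## 4 Training Time Analysis for Strongly Convex Losses

We now turn to the strongly convex setting analyzed in [1]. Here the ridge term penalizes dense noise, and indices must be paid for. Let
$$\kappa=\frac\ell\mu,\qquad\theta=\frac{\sqrt\kappa}{1+\sqrt\kappa},\qquad b=\log_2\frac ST,\qquad\mathcal E(T)=\frac{\theta^2}{2\mu}\cdot\frac{\Lambda b}T .$$

**Theorem 3.** *Let Assumptions 1 and 3 hold. Let $T,S\to\infty$ with $b\to\infty$ and $b=o(T)$, all other parameters being fixed.*

1. *Every local-training protocol that reads at most $\bar C_mT$ bits from each device $m$ has worst-case expected optimality gap at least $(1-o(1))\mathcal E(T)$.*
2. *If only a training time of at most $T$ is required, this gap is at least $(\frac14-o(1))\mathcal E(T)$.*
3. *For $M=1$, a device that knows its loss attains gap $(1+o(1))\mathcal E(T)$ with one message of at most $\bar C_1T$ bits.*

*Proof.* See Appendix E. ∎

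**Remark 4.** (Comparison with JCDO). Suppose device $m$ delivers $K_m$ entries in total, on average. The leading compression term in [1, Lemma 3] is then $A\sum_m\pi_m^2H_m^2/K_m$. Here $A=\ell\chi^2/(3\mu\chi-2)$, whose minimum over the step-size parameter $\chi$ is $8\kappa/(9\mu)$. Theorem 3 has the same form, with $K_m=\bar C_mT/b$ and constant $\theta^2/(2\mu)$. At $b$ bits per entry and a fixed bit budget, the constant can therefore be improved by at most $\frac{16}9(1+\sqrt\kappa)^2$. One locally training device attains this factor.

## 5 Conclusion

For large models with $\ell_1$-bounded gradients, the $\epsilon^{-4}$ training time of sparsification is unavoidable for gradient protocols, even without gradient noise. Its index cost can be removed for one device with a non-convex loss, but not in the ridge-regularized convex setting. For several devices, three questions remain open: the factor $\log S$ in the non-convex case, the exact strongly convex constant, and the power of local training on heterogeneous non-convex losses.

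## Appendix A: Proof of Lemma 2

A link that is not alive contributes nothing to $F$ or $\nabla F$, so sums below run over alive links. At most four links of each scale are alive, and they use different blocks. Writing $j_n$ for the scale,
$$\sum_n\Big(\frac1{\lambda_n}+\frac{j_n+1}{s_n}+\frac{s_n}{\sqrt{\lambda_n}}\Big)=O(1). \tag{4}$$
Constants in $O(\cdot)$ do not depend on $K$, while those in $O_K(\cdot)$ may. Since $\nabla F$ is locally Lipschitz, it suffices to bound Hessians almost everywhere.

*Elementary terms.* The gradients and Hessians of $c,\chi_i,P_i,E_i,\Theta,\rho$ and $p_n$ are $O(1)$. Direct differentiation gives
$$|\beta_n'|\le\min\{\pi/8,\sqrt{\beta_n/\lambda_n}\},\qquad|\beta_n''|\le1/\lambda_n. \tag{5}$$
The window $\omega_n$ varies only where $\beta_n\le s_n^2/K$. Hence $|\omega_n'|=O(\sqrt K/s_n)$. The gradients and Hessians of $\omega_n$ and $\gamma_n$ are $O_K(1/s_n)$.

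*The fourth term of (3).* We have $p_n\le\rho/2$, $\|\nabla^2p_n\|\le1/(2\rho)$ and $dy_n/dp_n\le(p_n)_+/s_n$. Therefore $\|\nabla y_n\|\le3/2$ and $\|\nabla^2y_n\|\le3/s_n$.

Since $0\le Q_{s_n}'\le s_n$ and $0\le Q_{s_n}''\le1$, the second derivative of $Q_{s_n}(a_n-y_n)$ in direction $(\dot u,\dot{\mathbf z})$ has magnitude at most
$$O(1)\|\dot{\mathbf z}\|^2+O_K(s_n^{-2}+\lambda_n^{-1})\dot u^2 .$$
The blocks are distinct, so (4) bounds the Hessian of the sum by $O_K(1)$.

*The last term of (3).* We use two counting facts.

- **(a)** If $n$ is alive, and either $n\le2$ or one of $n-1,n-2$ is alive, then $u<n+16$. Indeed, of two integers at distance one or two, one is not divisible by four.
- **(b)** A link $n'$ of scale $j$ occurs in the gates of $O(j+1)$ alive links. These lie in an interval of length at most $22\cdot2^j$. It contains at most one link of scale above $j+5$, and at most four alive links of each other scale.

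Define
$$e_n=\frac1{s_n}+\sum_{\text{alive }n'\text{ occurring in }g_n}\frac1{s_{n'}}+\mathbf 1\{u<n+16\}.$$
By (b) and (4), $\sum_ne_n=O(1)$. By (a), the gradient and Hessian of $\omega_ng_n$ are $O_K(e_n)$. Thus
$$\nabla^2\big(\omega_ng_n\psi(p_n)\big)=\omega_ng_n\nabla^2\psi(p_n)+O_K(e_n).$$
The first terms on the right are bounded and lie in distinct blocks, so the sum is $O_K(1)$. For $W=\sum_n\omega_ng_n\psi(p_n)$, the same estimates give
$$|\partial_uW|=O(\sqrt K),\qquad\|\nabla_{\mathbf x}W\|=O(1). \tag{6}$$

This proves smoothness. The gradient of $F$ is $O(1)$ in each toll block, $O_K(J)$ in $u$, and $O_K(J^3)$ in each key block. Both norm bounds follow. Finally, $F(\mathbf 0)=O_K(N)$ and $F\ge-O(J)$. ∎

## Appendix B: Proof of Lemma 3

Assume $\|\nabla F\|\le\eta/2$.

*Step 1: a toll is fully paid.* Choose $i$ with $|u-i|\le1/2$. The gradient in its block is $\nabla P_i-40\eta\nabla_{\mathbf x}W$. By (6), we can fix $\eta\le1/600$, independently of $K$, so that this forces $E_i\le1/8$. Hence $\Theta\ge1$.

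*Step 2: forces on keys are small.* Regard the $p_n$ as free variables. Every term of (3) is nonincreasing in each of them, so $\alpha_n:=-\partial F/\partial p_n\ge0$. In the block of an alive link,
$$\nabla_{\mathbf z}F=\eta\,\mathbf z/\rho-\alpha_n\nabla p_n .$$
Since $\|\nabla p_n\|\ge1/2$, we get $\alpha_n\le3\eta$.

If $p_n\le-3$, then $\rho\ge2$ and $\langle\nabla p_n,\mathbf z\rangle=p_n+1/(2\rho)<0$. The radial derivative would be at least $\eta\sqrt3/2$, which is impossible. Therefore
$$p_n>-3,\qquad Q_{s_n}'(a_n-y_n)\min\Big\{\frac{(p_n)_+}{s_n},1\Big\}+\frac{40\eta\,\omega_ng_n}{1+p_n^2}\le3\eta. \tag{7}$$

Call a link *mature* if $a_n\ge2s_n$. A mature link has $\omega_n=1$, and it has $Q_{s_n}'(a_n-y_n)=s_n$ whenever $p_n\le s_n$. So (7) excludes $1\le p_n\le s_n$ and leaves two possibilities.

- *Idle:* $p_n<1$. Its term $Q_{s_n}(a_n-y_n)$ has $u$-derivative $K\beta_n'$. Also $g_n<1$ by (7).
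- *Engaged:* $p_n>s_n$. Then $\gamma_n=1$, and that derivative has magnitude at most $3\eta K|\beta_n'|/s_n$.

Take $K\ge\sup_j4(j+1)^62^{-j}$. Every link with $3\lambda_n\le u-n\le5\lambda_n$ is then mature.

*Step 3: engaged links precede idle links.* Otherwise, choose an idle $n'$ and an engaged $n>n'$ with $n-n'$ minimal. No mature link lies between them. Since $g_{n'}<1$, we must have $n'<n-20\lambda_n$. As $n'$ is alive, this implies $\lambda_{n'}\ge4\lambda_n$.

Choose the odd multiple $n''$ of $4\lambda_n$ with $12\lambda_n\le u-n''<20\lambda_n$. Then $n'<n''<n$, and $n''$ is a mature link, a contradiction.

*Step 4: the slope of the clock.* Let $n_*$ be the largest engaged link, or $0$ if there is none. By Step 3, the idle links are exactly the mature links above $n_*$. The engaged links contribute at most $6\eta K\le K/100$ to $|\partial_uF|$ through the fourth term of (3). An immature link has $\beta_n<2s_n^2/K$, so (4) and (5) give
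$$\sum_{\text{immature}}|\beta_n'|=O(K^{-1/2}).$$
Together with (6), this shows that for large $K$,
$$\Big|\frac{\partial_uF}K-\frac{c'(u)}{14}-\Sigma\Big|\le\frac1{50} \tag{8}$$
both for $\Sigma=\sum_{n>n_*}\beta_n'$ and for $\Sigma=\sum_{\text{idle}}\beta_n'$.

Fix a length $\lambda$, and let $n_1\in(n_*,n_*+2\lambda]$ be the first link of that length above $n_*$. Links $n$ and $n+4\lambda$ have opposite derivatives where both are alive. The links of length $\lambda$ above $n_*$ therefore have total derivative
$$\phi(u-n_1)+\phi(u-n_1-2\lambda),\qquad\phi(x)=\frac\pi8\sin\frac{\pi x}{4\lambda}\;\mathbf 1\{0\le x\le4\lambda\}.$$
This is nonnegative. It is at least $\frac\pi8\sin\frac\pi8>\frac17$ when $2.5\lambda\le u-n_*\le5.5\lambda$. As $\lambda$ ranges over $1,2,4,\dots,N$, these intervals cover $[2.5,5.5N]$.

If $u\ge N+1$, then $c'=1$ and (8) gives $\partial_uF\ge K/20$. The same bound holds if $u<N+1$ and $u-n_*\ge2.5$. Both contradict our assumption, so $u-n_*<2.5$.

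Any idle link is now $n_*+1$ or $n_*+2$. Both have gate $1$, because $\Theta\gamma_{n_*}\ge1$. Hence no link is idle. If $u\le N-1$, then (8) gives $\partial_uF\le-K/20$, again a contradiction. Thus $n_*>N-3.5\ge N/2$, and $n_*$ is opened. ∎

## Appendix C: Proof of Lemma 4

*Keys cannot be guessed.* Run the protocol for at most $R$ rounds against the following simulated oracle. It keeps a counter $r$, initially $0$. On a query, it first adds $2$ to $r$ if the query pays a toll $i$ with $|i-r|\le20$. It then answers using (3), with $p_n$ replaced by $-1$ for every $n>r$.

Call a query, or the output, *lucky* if it opens a link above the counter value $r_0$ that preceded it. The simulated history has used only keys up to $r_0$, so the remaining keys are independent of it. Opening link $n$ requires $\langle\mathbf v_n,\mathbf z\rangle>\|\mathbf z\|/2$, which has probability at most $e^{-D/8}$ by Hoeffding's inequality. A lucky point therefore occurs with probability at most
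$$4(J+1)(R+1)e^{-D/8}\le1/20 .$$

Every query that is not lucky is answered correctly. To see this, let $n$ be alive and above the updated counter. Then $y_n$ and $\gamma_n$ vanish together with their gradients. If the argument of $g_n$ were positive, a toll would be paid and $\gamma_{n-1}+\gamma_{n-2}>0$. This gives $r_0<n\le r_0+2$, and fact (a) of Appendix A gives $r_0<u<r_0+18$. The counter would then have been raised to at least $n$, a contradiction. So $g_n$ and its gradient vanish too.

Without a lucky point, the simulated and true runs thus coincide. By Lemma 3, success then requires the counter to reach $N/2$, which takes $N/4$ increments. A toll serves at most $21$ increments. Hence at least $N/84$ distinct tolls in $[-20,N/2+20]$ are paid. This interval contains at most $N$ tolls.

*Tolls cost bits.* In the true run, condition on all randomness except the phases of $F$. The queries are then determined by the bits received from the device. Runs with at most $Nk/2000$ such bits give at most $2^{Nk/2000}$ query sequences.

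At a fixed point, $E_i$ averages $k$ independent variables in $[0,1]$ of mean $1/2$, so $\Pr(E_i<1/4)\le e^{-k/8}$. A fixed sequence of at most $R$ queries therefore pays the tolls independently, each with probability at most $Re^{-k/8}\le e^{-k/16}$. A union bound over sequences and sets of tolls gives
$$2^{Nk/2000}\,2^N\,e^{-Nk/1344}\le1/20$$
for large $C_2$. Adding the two probabilities proves the lemma. ∎

## Appendix D: Proof of Theorem 2

We use two known results.

- **Channel simulation [17].** Suppose both parties know a distribution $Q$ and share randomness, and the sender knows $P$. The Poisson functional representation, followed by a prefix code for integers, gives the receiver an exact sample of $P$ using $O(1+\mathrm{KL}(P\|Q))$ bits in expectation.
- **Entropy dissipation [20, Ch. 11].** Let $p_s$ be the law of the diffusion $dX=-X\,ds/v+\sqrt2\,dB_s$, with stationary law $\nu=\mathcal N(\mathbf 0,v\mathbf I)$. It is the Wasserstein gradient flow of $\mathrm{KL}(\cdot\|\nu)$. If $\mathrm{KL}(p_0\|\nu)<\infty$, the energy identity and Cauchy–Schwarz give
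$$W_2(p_0,p_s)^2\le s\,\big[\mathrm{KL}(p_0\|\nu)-\mathrm{KL}(p_s\|\nu)\big]. \tag{9}$$

Write $\mathbf b_t=\mathbf b(\mathbf w_t)$, $\mathbf y_t=\mathbf w_t-\mathbf b_t/2$ and $V=\sum_{t<n}\mathbb E\|\mathbf b_t\|^2$. Let $\mathcal H(X)$ denote the relative entropy of the law of $X$ with respect to $\nu$, and put $I_t=\mathcal H(\mathbf y_t)-\mathcal H(\mathbf w_{t+1})$. The step from $\mathbf y_t$ to $\mathbf w_{t+1}$ is the above diffusion with $v=n/k$ and $s=1/(10k)$.

The vector $\mathbf b$ has at most $k$ nonzero entries and is $1$-Lipschitz in $\mathbf w$. It also satisfies
$$\|\mathbf b\|_1\le\sqrt k,\qquad\|\nabla f-\mathbf b\|\le1,\qquad\langle\nabla f,\mathbf b\rangle\ge\|\mathbf b\|^2.$$
For $\mathbf Z\sim\nu$,
$$\sqrt k\;\mathbb E\|\mathbf Z\|_\infty\le\sqrt{2n\ln(2S)}\le n. \tag{10}$$

*Entropy.* The map $\mathbf w\mapsto\mathbf w-\mathbf b(\mathbf w)/2$ is a bi-Lipschitz bijection. A Lipschitz function has zero derivative almost everywhere on its zero set. Hence the Jacobian of $\mathbf b$ has rank at most $k$ and norm at most $1$ almost everywhere. The Jacobian determinant of the map thus has magnitude at least $2^{-k}$. Changing variables,
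$$\mathcal H(\mathbf y_t)-\mathcal H(\mathbf w_t)\le k\ln2+\frac k{2n}\,\mathbb E\Big[\tfrac14\|\mathbf b_t\|^2-\langle\mathbf w_t,\mathbf b_t\rangle\Big].$$

Unrolling the recursion gives $\mathbf w_t=\mathbf Z_t-\frac12\sum_{i<t}\gamma^{t-i}\mathbf b_i$, with $\mathbf Z_t\sim\nu$. By (10), the expectations on the right sum to at most
$$n^2+\tfrac14\mathbb E\Big(\sum_t\|\mathbf b_t\|\Big)^2\le n^2+nV/4.$$
Since $\mathcal H(\mathbf w_0)=0\le\mathcal H(\mathbf w_n)$, we obtain
$$\sum_tI_t\le k\,(1.2n+V/8). \tag{11}$$

*Descent.* Smoothness gives $f(\mathbf y_t)\le f(\mathbf w_t)-\frac38\|\mathbf b_t\|^2$ and $\|\nabla f(\mathbf y_t)\|^2\le2+\frac92\|\mathbf b_t\|^2$. Couple the laws of $\mathbf y_t$ and $\mathbf w_{t+1}$ optimally. Smoothness, (9), and $xy\le x^2/36+9y^2$ give
$$\mathbb Ef(\mathbf w_{t+1})-\mathbb Ef(\mathbf y_t)\le\frac1{18}+\frac18\mathbb E\|\mathbf b_t\|^2+\frac{I_t}k .$$
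By (10), $\mathbb Ef(\mathbf w_0)-\inf f\le\Delta_0+n\le2n$. Summing over $t$ and using (11),
$$V/4\le2n+n/18+1.2n+V/8,$$
so $V\le27n$. The output satisfies $\mathbb E\|\nabla f\|^2\le2+2V/n\le56$. Hence $\mathbb E\|\nabla L\|^2\le\epsilon^2$.

*Time.* Since $\sigma^2\ge1/(10k)$, the divergence in upload $t$ is $\gamma^2\|\mathbf b_t\|^2/(8\sigma^2)=O(k\|\mathbf b_t\|^2)$. The expected total message length is therefore $O(nk)$.

Use the deadline $T_D=2\tau+2/\bar C_1$, and repeat each broadcast until its message is complete. By (2), each round delivers at least $\bar C_1T_D/2$ bits with probability at least $1/e$. A message of $x$ bits thus takes expected time at most $e(T_D+2x/\bar C_1)$. The total is $O(n(\tau+k/\bar C_1))$, as claimed. The last assertion follows from Theorem 1. ∎

## Appendix E: Proof of Theorem 3

Put $\beta=\kappa-1$ and $q=\lceil2^{\sqrt b}\rceil$. Consider the normalized loss $f(\mathbf x)=h(\mathbf x)+\|\mathbf x\|^2/2$, where $h$ is convex and $\beta$-smooth with $\|\nabla h\|_1\le1$. Device $m$ corresponds to the scaling $\mathbf x=\mu\mathbf w/(\pi_mH_m)$, under which gaps are multiplied by $\pi_m^2H_m^2/\mu$.

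*Lower bound.* Give each device its own block of $S'=\lfloor S/M\rfloor$ coordinates, with independent instances. The gaps add, so consider device $m$. Fix $\zeta>0$, and set
$$j=\lceil(1+\zeta)\bar C_mT/b\rceil,\qquad n=\lceil j/\theta\rceil.$$
Draw a uniform $n$-subset $I$ of the block, and let $\mathbf x^*=\mathbf 1_I/n$. Define
$$h(\mathbf x)=\max_{\mathbf u\in U}\Big\{\langle\mathbf u,\mathbf x^*-\mathbf x\rangle-\frac{\|\mathbf u-\mathbf x^*\|^2}{2\beta}\Big\},\qquad U=\Big\{\|\mathbf u\|_1\le1,\ \|\mathbf u\|_\infty\le\frac{2\sqrt\kappa}n\Big\}.$$
This function is convex and $\beta$-smooth, and $-\nabla h\in U$. Since $n\to\infty$, Assumption 1 eventually holds. The minimizer of $f$ is $\mathbf x^*$. For every $\mathbf u\in U$,
$$f(\mathbf x)-f(\mathbf x^*)\ge\frac{\|\mathbf x-\mathbf x^*\|^2}2+\langle\mathbf u-\mathbf x^*,\mathbf x^*-\mathbf x\rangle-\frac{\|\mathbf u-\mathbf x^*\|^2}{2\beta}. \tag{12}$$

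Condition on all randomness except $I$. There are at most $2^{\bar C_mT}$ possible outputs $\mathbf x$. For each, let $A$ index its $nq$ largest entries in magnitude. The probability that some such $A$ meets $I$ in at least $j$ points is at most
$$2^{\bar C_mT}\,2^n\,(nq/S')^j\le2^{\bar C_mT-(1-o(1))jb}\to0 .$$
Outside this event, choose $I_1\subset I$ of size $j$ containing $I\cap A$.

If $\|\mathbf x-\mathbf x^*\|^2>1/n$, the gap exceeds $1/(2n)\ge\theta/(2n)$. Otherwise $\|\mathbf x\|^2\le4/n$, so $|x_i|\le2/(n\sqrt q)$ on $I\setminus I_1$. Let $\mathbf u$ equal $1/(n\sqrt\kappa)$ on $I_1$, be constant on $I\setminus I_1$, vanish elsewhere, and have total mass one. Since $j/n\to\theta$, that constant is $(\sqrt\kappa+o(1))/n$, and $\mathbf u\in U$.

Write $d=\frac{\sqrt\kappa-1}{2(\sqrt\kappa+1)}$. In (12), the coordinates contribute as follows:

- at least $-d/n^2$ each on $I_1$, by minimizing over $x_i$;
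- $(\sqrt\kappa-\frac12-d+o(1))/n^2$ each on $I\setminus I_1$;
- nonnegative amounts elsewhere.

The gap is therefore at least
$$\frac{(1-\theta)(\sqrt\kappa-\frac12)-d-o(1)}n=\frac{\theta-o(1)}{2n}=\frac{\theta^2-o(1)}{2j}.$$
Rescaling, summing over $m$, and letting $\zeta\to0$ proves part 1. For part 2, use the same argument with budget $2\bar C_mT$. By Markov's inequality, each such budget is respected with probability at least $1/2$.

*Upper bound.* Let $\mathbf x^*$ minimize an arbitrary normalized loss. Let $A$ index its $k$ largest entries in magnitude, and let $z$ be the smallest of these magnitudes. Let $\mathbf x$ minimize $f$ among vectors supported on $A$, and put $\mathbf u=-\nabla h(\mathbf x)$.

We have $u_i=x_i$ on $A$ and $\nabla h(\mathbf x^*)=-\mathbf x^*$. Convexity and smoothness give
$$h(\mathbf x^*)\ge h(\mathbf x)-\langle\mathbf u,\mathbf x^*-\mathbf x\rangle+\frac{\|\mathbf u-\mathbf x^*\|^2}{2\beta}.$$
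Rearranging,
$$f(\mathbf x)-f(\mathbf x^*)\le\frac12\sum_{i\notin A}u_i^2-\frac\kappa{2\beta}\|\mathbf u-\mathbf x^*\|^2. \tag{13}$$

For $v\ge0$, we claim that
$$\frac{v^2}2-\frac\kappa{2\beta}(v-z)_+^2\le\theta zv,\qquad-\frac\kappa{2\beta}(z-v)_+^2\le\theta zv-\frac{z^2}2 .$$
Where the positive part vanishes, these follow from $\theta\ge1/2$. Elsewhere, the differences between the two sides are $(v-\sqrt\kappa z)^2/(2\beta)$ and $(\sqrt\kappa v-z)^2/(2\beta)$, respectively.

Apply the first inequality outside $A$ and the second on $A$, with $v=|u_i|$. Since $\|\mathbf u\|_1\le1$, (13) is at most
$$\theta z-\frac{kz^2}2\le\frac{\theta^2}{2k}.$$

Round $\mathbf x$ toward zero to multiples of $1/(kq)$. As $\nabla f(\mathbf x)$ vanishes on $A$, the gap grows by at most $\kappa/(2kq^2)=o(1/k)$. Since $\|\mathbf x\|_1\le1$, there are at most $\binom Sk2^k\binom{kq+k}k$ rounded vectors. For $k=\lfloor(1-\zeta)\bar C_1T/b\rfloor$, naming one takes at most $(1+o(1))kb\le\bar C_1T$ bits. Letting $\zeta\to0$ proves part 3. ∎
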